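# A SHORT PROOF OF WARGA'S THEOREM ON MINIMAX PROBLEMS IN THE CALCULUS OF VARIATIONS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A system of $n$ ordinary differential equations depends on a control and on an unknown parameter in a compact metric space $P$. One control and one initial point must bring the system to a target for every value of the parameter, and must make the worst terminal cost as small as possible. Warga [9, Theorem 3.1] proved that the relaxed form of this problem has a solution, that the solution can be approximated with ordinary controls, and that it obeys a minimum principle whose multiplier is a measure on $P$. His theorem assumes a feasible problem, bounded dynamics that are smooth in the state, and a target that is a nonsingular image of an $n$-dimensional convex body. We give a direct proof of the whole theorem. We also prove the variant, noted in [9], in which $P$ is finite and the target may have any dimension. Infinite $P$ with a target of lower dimension is not treated.

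The argument in [9] applies the existence theory and necessary conditions of [7], [8] to finite subsets of $P$. It then passes to the limit in the trajectories, controls and multipliers, and shows separately that the limiting measure is not zero. Later, Vinter [6] obtained a nonsmooth minimax principle by means of Ekeland's theorem. Scagliotti [5] treated control-affine systems with free endpoints, using weak convergence of controls and, again, finite subsets of $P$.

Closest to our method is the general theory in Warga's book [10]. There, relaxed controls on a compact metric space $R$ are elements of the dual of $L^1(T,C(R))$, and multipliers come from convex variations, separation and a fixed point theorem. Separating first variations from an open convex set is an idea of Dubovitskii and Milyutin [2] (see also Neustadt [4]). Approximation by rapid switching goes back to Young [11] and to [7]. Testing relaxed controls against a space of functions generated by the dynamics occurs in [7] and [9]. We claim none of these ideas.

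Our simplification has two sources. First, we represent relaxed controls by functions with values in a compact convex subset of $\ell^2$. Weak compactness in Hilbert space then replaces both the duality theory of relaxed controls and measurable selection, even for nonmetrizable $R$ and nonmeasurable controls. Second, we separate only once, in the space of continuous functions on the *active* parameters. The resulting measure is nonzero and correctly supported by construction, and an estimate on inscribed balls accounts for the curvature of the target.

Warga's theorem thus needs no earlier maximum principle or multiplier rule, no limit of multipliers, no variational principle and no topological fixed point theorem. We use only textbook analysis. Brouwer's theorem appears only in Section 7, which is needed only for the variant with finite $P$.

## 2. DEFINITIONS AND ASSUMPTIONS

We largely keep the notation of [9]. The data are a compact Hausdorff space $R$, a nonempty compact metric space $P$, an interval $T=[t_0,t_1]$, an open subset $V$ of the euclidean space $E_n$, compact sets $B_0,B_1\subset V$, and a function $g:V\times T\times P\times R\to E_n$ that is continuous in its last argument. We write $S$ for the set of Borel probability measures on $R$, and put

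$$f(x,t,p,\sigma)=\int_R g(x,t,p,\rho)\,d\sigma\qquad(\sigma\in S).$$

Superscripts denote components, $\top$ denotes transposition, and $\delta_1=(1,0,\dots,0)\in E_n$.

**Definition 2.1.** An *original control* is any function from $T$ to $R$. A *relaxed control* is any function from $T$ to $S$. Measurability is not required.

**Definition 2.2.** A relaxed control $\sigma(t)$ is *admissible*, with initial point $b_0\in B_0$ and *family* $x:T\times P\to V$, if for each $p$ the function $x(\cdot,p)$ is absolutely continuous and

$$\dot x(t,p)=f(x(t,p),t,p,\sigma(t))\ \text{ a.e. in }T,\qquad x(t_0,p)=b_0,\qquad x(t_1,p)\in B_1 .$$

It is *minimizing* if its *cost* $\max_p x^1(t_1,p)$ exists and is least among all admissible relaxed controls and their families.

**Assumption 2.3.** There are a set $T'\subset T$ of full Lebesgue measure and a compact set $D\subset V$ for which the following hold.

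(2.3.1) On $V\times T'\times P\times R$, the Jacobian matrix $g_x$ exists. Both $g$ and $g_x$ are continuous in $\rho$, and continuous in $(x,t,p)$ uniformly with respect to $\rho$.

(2.3.2) Both $g$ and $g_x$ are bounded on that set.

(2.3.3) Some relaxed control is admissible.

(2.3.4) The family of every admissible relaxed control takes its values in $D$.

(2.3.5) For $i=0,1$, there is a continuously differentiable homeomorphism $c_i$ of a compact convex euclidean set $C_i$ onto $B_i$. Its Jacobian matrix is denoted by $c_i'$.

(2.3.6) Either (a) $C_1\subset E_n$ has interior points and $c_1'$ is nonsingular throughout $C_1$, or (b) $P$ is finite.

Assumption 2.3 of [9] implies these conditions, with alternative (a). Its additional uniformity requirements in $t$ and $p$ will not be used.

## 3. EXISTENCE, APPROXIMATION AND NECESSARY CONDITIONS

**THEOREM 3.1.** *Under Assumption 2.3, the following statements are true.*

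(3.1.1) *There is a minimizing relaxed control $\sigma(t)$, with initial point $b_0$ and family $x(t,p)$, such that $f(x,t,p,\sigma(t))$ and $f_x(x,t,p,\sigma(t))$ are measurable in $t$ for each $(x,p)\in V\times P$.*

(3.1.2) *There are original controls $\rho_s(t)$ and functions $x_s:T\times P\to V$ $(s=1,2,\dots)$, the latter absolutely continuous in $t$, such that $g(x,t,p,\rho_s(t))$ is measurable in $t$ for each $(x,p)$,*

$$\dot x_s(t,p)=g(x_s(t,p),t,p,\rho_s(t))\ \text{ a.e. in }T\qquad(p\in P),$$

*and $x_s\to x$ uniformly on $T\times P$.*

(3.1.3) *Put $\tilde\xi=c_0^{-1}(b_0)$, $\bar\xi(p)=c_1^{-1}(x(t_1,p))$, and*

$$Z=\{p: x^1(t_1,p)<\max_{p'}x^1(t_1,p')\},\qquad U=\{p\in Z: x(t_1,p)\in\operatorname{int}B_1\}.$$

*Then $\bar\xi$ is continuous. There are a set $T^*\subset T$ of full measure, a finite nonnegative regular Borel measure $\omega$ on $P$, $\omega$-integrable functions $\psi^0$ and $\psi=(\psi^1,\dots,\psi^n)$, and a continuous $n\times n$ matrix function $H(t,p)$, absolutely continuous in $t$, with the following properties.*

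(3.1.3.1) *$\omega(P)>0$, $\omega(U)=0$, and $\psi^0\ge0$ on $P$. Moreover, $\sum_{j=0}^n|\psi^j|=1$ $\omega$-a.e., and $\psi^0=0$ $\omega$-a.e. in $Z$.*

(3.1.3.2) *$H(t_0,p)$ is the unit matrix and, everywhere on $T^*\times P$,*

$$\dot x(t,p)=f(x(t,p),t,p,\sigma(t)),\qquad \dot H(t,p)=-f_x(x(t,p),t,p,\sigma(t))^\top H(t,p).$$

(3.1.3.3) (Weierstrass E-condition) *For each $t\in T^*$, the expression*

$$\int_P H(t,p)\psi(p)\cdot f(x(t,p),t,p,\sigma)\,d\omega$$

*attains its minimum over $\sigma\in S$ at $\sigma(t)$.*

(3.1.3.4) (Transversality) *We have*

$$\Big(\int_P\psi\,d\omega\Big)\cdot c_0'(\tilde\xi)(\xi-\tilde\xi)\ge0\qquad\text{for all }\xi\in C_0,$$

*and, for $\omega$-almost every $p$,*

$$\big(\psi^0(p)\delta_1-H(t_1,p)\psi(p)\big)\cdot c_1'(\bar\xi(p))(\xi-\bar\xi(p))\ge0\qquad\text{for all }\xi\in C_1 .$$

The vectors $h_j$ of [9] are the columns of $H$, so that $H\psi=\sum_j\psi^jh_j$. With alternative (a) of (2.3.6), this is therefore Theorem 3.1 of [9]. With alternative (b), it is the variant mentioned in the introduction.

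## 4. RELAXED CONTROLS IN HILBERT SPACE

Let $\mathcal G\subset C(R)$ consist of all entries of $g(x,t,p,\cdot)$ and $g_x(x,t,p,\cdot)$ with $(x,t,p)\in V\times T'\times P$. This set is bounded. It is also separable, because by (2.3.1) it is a finite union of continuous images of a separable metric space. Choose a dense sequence $\phi_1,\phi_2,\dots$ in $\mathcal G$, and define

$$\Phi(\rho)=\big(2^{-k}\phi_k(\rho)\big)_{k\ge1}\in\ell^2,\qquad \hat\sigma=\int_R\Phi\,d\sigma,\qquad K=\{\hat\sigma:\sigma\in S\}.$$

**LEMMA 4.1.** *The set $K$ is compact and is the closed convex hull of $\Phi(R)$. For $t\in T'$, the functions $f$ and $f_x$ depend on $\sigma$ only through $w=\hat\sigma$. As functions of $(x,t,p,w)\in V\times T'\times P\times K$, they are bounded, continuous, and affine in $w$.*

*Proof.* The map $\Phi$ is continuous. The set $K$ is convex, contains $\Phi(R)$, and consists of averages of $\Phi$, which lie in the closed convex hull of $\Phi(R)$. By the theorems of Riesz and Alaoglu, the functionals on $C(R)$ defined by members of $S$ form a weak\* compact set. Because of the weights $2^{-k}$, the set $K$ is a continuous image of it. This proves the first assertion.

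For $\phi\in\mathcal G$, the integral $\int\phi\,d\sigma$ is a limit, uniform in $\sigma$, of functions $\int\phi_k\,d\sigma=2^k\hat\sigma^k$. It is therefore a continuous affine function of $\hat\sigma$. This applies to the entries of $f$ and of $f_x=\int g_x\,d\sigma$. These entries are bounded, and are continuous in $(x,t,p)$ uniformly in $\sigma$, so they are jointly continuous. ∎

We accordingly write $f(x,t,p,w)$ for $w\in K$. Note that $f(x,t,p,\Phi(\rho))=g(x,t,p,\rho)$.

Let $\mathcal K$ be the set of measurable functions $u:T\to K$, with the weak topology of the separable Hilbert space $L^2(T;\ell^2)$. Recall that convex norm-closed sets are weakly closed. Since $\mathcal K$ is such a set and is bounded, it is *compact and metrizable*.

**LEMMA 4.2.** *The functions $\Phi(\rho(t))$, where $\rho:T\to R$ is a step function, are dense in $\mathcal K$.*

*Proof.* By averaging over the intervals of a fine partition and using Lemma 4.1, we can approximate any member of $\mathcal K$ in norm by a step function $v$ whose values are finite convex combinations $\sum_i\theta_i\Phi(\rho_i)$. Divide each interval of constancy of $v$ into $s$ equal parts. In each part, let $\rho(t)=\rho_i$ on a subinterval of relative length $\theta_i$. The functions $\Phi(\rho(t))$ are uniformly bounded, and as $s\to\infty$ their integrals over every interval tend to that of $v$. Hence they converge weakly to $v$. ∎

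The next lemma does the work usually assigned to Filippov's selection lemma [3].

**LEMMA 4.3.** *If $x$ is the family of an admissible relaxed control $\sigma(t)$, then there is a $u\in\mathcal K$ such that, for each $p$, we have $\dot x(t,p)=f(x(t,p),t,p,u(t))$ a.e. in $T$.*

*Proof.* For $p\in P$ and $\varepsilon>0$, the functions $u\in\mathcal K$ satisfying

$$|\dot x(t,p)-f(x(t,p),t,p,u(t))|\le\varepsilon\quad\text{a.e. in }T$$

form a convex norm-closed set. By compactness, it suffices to satisfy finitely many such inequalities at once. Fix a dense sequence in $K$. For almost every $t$, the point $\hat\sigma(t)$ makes the finitely many left sides vanish, so some term of the sequence satisfies all the inequalities at $t$. Let $u(t)$ be the first such term. This function is measurable, since each term satisfies the inequalities on a measurable set of times. ∎

## 5. CONTINUITY AND FIRST VARIATIONS

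Choose a smooth function $\chi$ with compact support in $V$ and with $\chi=1$ on an open set $W\supset D$. Let $F=\chi(x)f$, extended by zero to all $x\in E_n$. Then $F$ and $F_x$ are continuous on $E_n\times T'\times P\times K$, affine in $w$, and bounded by a constant $L$.

Let $\mathcal A=\mathcal K\times C_0$, a compact convex set. For each $a=(u,\xi)\in\mathcal A$ and $p\in P$, the problem

$$\dot x=F(x,t,p,u(t)),\qquad x(t_0)=c_0(\xi)$$

has a unique solution $x_a(t,p)$ on $T$. Call $a$ *admissible* if $x_a$ takes its values in $W$ and $x_a(t_1,p)\in B_1$ for all $p$.

If $a$ is admissible, any choice of $\sigma(t)$ with $\hat\sigma(t)=u(t)$ is an admissible relaxed control with family $x_a$. Conversely, by (2.3.4), Lemma 4.3 and uniqueness, the family of any admissible relaxed control is $x_a$ for some admissible $a$. Thus:

(5.0.1) *The families of admissible relaxed controls are exactly the functions $x_a$ with $a$ admissible. In the definition of an admissible $a$, we may replace $W$ by $D$.*

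**LEMMA 5.1.** *The function $x_a(t,p)$ is continuous on $\mathcal A\times T\times P$.*

*Proof.* Let $(u_k,\xi_k,p_k)\to(u,\xi,p)$, and denote the corresponding solutions by $x_k(t)$ and $x(t)$. Then $|x_k(t)-x(t)|\le r_k(t)+L\int_{t_0}^t|x_k-x|\,d\tau$, where

$$r_k(t)=|c_0(\xi_k)-c_0(\xi)|+\Big|\int_{t_0}^t\big[F(x(\tau),\tau,p_k,u_k(\tau))-F(x(\tau),\tau,p,u(\tau))\big]d\tau\Big| .$$

Replacing $p_k$ by $p$ changes the integral by $o(1)$, by compactness of $K$ and bounded convergence. Each component of the map $v\mapsto\int_{t_0}^tF(x(\tau),\tau,p,v(\tau))\,d\tau$ is affine and norm-continuous on $\mathcal K$. It is weakly continuous, because inverse images of closed half-lines are convex and norm-closed.

Hence $r_k\to0$ pointwise and boundedly. Gronwall's inequality gives $x_k(t)\to x(t)$ for each $t$. All solutions are $L$-Lipschitz in $t$, and the lemma follows. ∎

Now fix $a=(u,\tilde\xi)\in\mathcal A$ and write $x=x_a$. Let $H(t,p)$ solve

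$$\dot H=-F_x(x(t,p),t,p,u(t))^\top H,$$

with the unit matrix as its value at $t_0$. As a fundamental matrix, $H$ is invertible. It is continuous on $T\times P$ by bounded convergence and Gronwall's inequality.

For $a'=(v,\xi)\in\mathcal A$, define the *first variation* $y\in C(P;E_n)$ by

$$H(t_1,p)^\top y(p)=c_0'(\tilde\xi)(\xi-\tilde\xi)+\int_TH(t,p)^\top\big[F(x,t,p,v(t))-F(x,t,p,u(t))\big]dt,\tag{5.1.1}$$

where $x$ stands for $x(t,p)$. The map $a'\mapsto y$ is affine and vanishes at $a$. Its range $Y$ is therefore convex and contains $0$.

**LEMMA 5.2.** *Let $a_\varepsilon=a+\varepsilon(a'-a)$. As $\varepsilon\to0+$, we have, uniformly in $t$, $p$ and $a'$,*

$$x_{a_\varepsilon}(t,p)=x(t,p)+O(\varepsilon),\qquad x_{a_\varepsilon}(t_1,p)=x(t_1,p)+\varepsilon y(p)+o(\varepsilon).$$

*Proof.* Put $d=x_{a_\varepsilon}-x$ and suppress $t$ and $p$. Then $d(t_0)=\varepsilon c_0'(\tilde\xi)(\xi-\tilde\xi)+o(\varepsilon)$. Since $F$ is affine in the control,

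$$\dot d=F(x+d,u)-F(x,u)+\varepsilon\,[F(x+d,v)-F(x+d,u)].$$

By Gronwall's inequality, $|d|\le M\varepsilon$ for a constant $M$. Consequently

$$\dot d=F_x(x,u)\,d+\varepsilon\,[F(x,v)-F(x,u)]+r,\qquad |r|\le M\varepsilon\,\mu_\varepsilon(t)+2LM\varepsilon^2 .$$

Here $\mu_\varepsilon(t)$ is the supremum of $|F_x(x',t,p,w)-F_x(x'',t,p,w)|$ over all $p$, $w$ and $|x'-x''|\le M\varepsilon$. On $T'$ this function is lower semicontinuous, is at most $2L$, and tends to $0$ pointwise by compactness. So $\int_T|r|\,dt=o(\varepsilon)$ uniformly. It remains to integrate the identity

$$\frac{d}{dt}(H^\top d)=\varepsilon H^\top[F(x,v)-F(x,u)]+H^\top r$$

over $T$ and compare with (5.1.1). ∎

## 6. SEPARATION

In this section and the next, $a$ has least cost $m$ among the admissible points of $\mathcal A$. With $\bar\xi$ and $U$ defined as in (3.1.3), put

$$e(p)=x(t_1,p),\quad e_\varepsilon(p)=x_{a_\varepsilon}(t_1,p),\quad \gamma=m-e^1\ge0,\quad A=c_1'(\bar\xi),\quad Q=P\setminus U .$$

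These functions are continuous on $P$. The set $Q$ of *active* parameters is compact, and it is nonempty because it contains the zeros of $\gamma$.

Say that $a_\varepsilon$ *gains at* $p$ if $e_\varepsilon(p)\in B_1$ and $e^1_\varepsilon(p)<m$. The first estimate of Lemma 5.2 has two consequences, both uniform in $a'$.

(6.0.1) *Given a compact subset of $U$, the point $a_\varepsilon$ gains on all of it for small $\varepsilon$.*

(6.0.2) *For small $\varepsilon$, the point $a_\varepsilon$ does not gain on all of $P$.* Otherwise, since $x_{a_\varepsilon}$ stays in $W$, it would be admissible with cost less than $m$.

Let $X=C(Q;E_1\times E_n)$. Let $\Gamma$ be the convex set of pairs $(\alpha,\eta)$ of continuous functions $\alpha:Q\to E_1$ and $\eta:Q\to C_1$ with $\alpha\le\gamma$. Functions on $P$ are restricted to $Q$ where necessary.

**LEMMA 6.1.** *There is a nonzero continuous linear functional $\Lambda$ on $X$ such that*

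$$\Lambda(y^1,y)\ \ge\ \Lambda\big(\alpha,A(\eta-\bar\xi)\big)\qquad\text{for all }y\in Y,\ (\alpha,\eta)\in\Gamma.\tag{6.1.1}$$

*Proof under alternative* (a). There is a $\kappa>0$ with $|c_1(\xi)-c_1(\xi')|\ge\kappa|\xi-\xi'|$ on $C_1\times C_1$. Near the diagonal this follows from the uniform continuity and nonsingularity of $c_1'$, and elsewhere from injectivity and compactness.

By the inverse function theorem, $c_1$ takes interior points to interior points, so $\partial B_1\subset c_1(\partial C_1)$. Hence:

(6.1.2) *If $C_1$ contains the open ball of radius $r$ about $\xi$, then $B_1$ contains the open ball of radius $\kappa r$ about $c_1(\xi)$.*

Indeed, the second ball is connected, meets $B_1$, and misses $\partial B_1$.

Let $\mathcal O$ consist of the pairs $(\alpha,A(\eta-\bar\xi))$ for which $(\alpha,\eta)\in\Gamma$, $\alpha<\gamma$ on $Q$, and $\eta(Q)\subset\operatorname{int}C_1$. This set is convex and nonempty. It is open in $X$, since $A$ is invertible and $Q$ is compact. Its closure contains every pair on the right of (6.1.1). By the Hahn–Banach theorem, it suffices to show that $(y^1,y)\notin\mathcal O$ for every $y\in Y$.

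Suppose that $(y^1,y)\in\mathcal O$, where $y$ is the first variation for $a'$. Put $\eta=\bar\xi+A^{-1}y$ on $P$. For some $r>0$, the open set

$$N=\{p\in P:\ y^1(p)<\gamma(p)-r,\ \ \operatorname{dist}(\eta(p),E_n\setminus C_1)>r\}$$

contains $Q$. At each point of $N$, convexity shows that $C_1$ contains the ball of radius $\varepsilon r$ about $\eta_\varepsilon=\bar\xi+\varepsilon(\eta-\bar\xi)$. By (6.1.2), $B_1$ contains the ball of radius $\kappa\varepsilon r$ about $c_1(\eta_\varepsilon)$. Lemma 5.2 gives, uniformly on $N$,

$$e_\varepsilon=e+\varepsilon y+o(\varepsilon)=c_1(\eta_\varepsilon)+o(\varepsilon),\qquad e^1_\varepsilon\le m-(1-\varepsilon)\gamma-\varepsilon r+o(\varepsilon).$$

So $a_\varepsilon$ gains on $N$ for small $\varepsilon$. By (6.0.1) it also gains on $P\setminus N$, which contradicts (6.0.2). ∎

## 7. FINITE PARAMETER SETS

When $P$ is finite, the classical fixed point argument (compare [1], [10]) takes the place of (6.1.2).

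*Proof of Lemma 6.1 under alternative* (b). The space $X$ is now finite-dimensional. The affine map

$$(a',\alpha,\eta)\mapsto\big(y^1-\alpha,\ y-A(\eta-\bar\xi)\big)$$

takes $\mathcal A\times\Gamma$ onto a convex subset of $X$ containing $0$. If $0$ is not interior to this subset, a supporting hyperplane provides $\Lambda$.

Otherwise the subset contains a simplex $\Sigma$ with $0$ in its interior. Choosing preimages of the vertices, we obtain an affine right inverse $z\mapsto(a',\alpha,\eta)$ on $\Sigma$. Use it to define

$$G_\varepsilon(z)=\varepsilon^{-1}\Big(e^1_\varepsilon-e^1-\varepsilon\alpha,\ \ e_\varepsilon-c_1\big(\bar\xi+\varepsilon(\eta-\bar\xi)\big)\Big)\in X .$$

By Lemmas 5.1 and 5.2, $G_\varepsilon$ is continuous and $G_\varepsilon(z)\to z$ uniformly on $\Sigma$.

Choose $r>0$ so that the constant function $z_0=(-r,0)$ is interior to $\Sigma$. For small $\varepsilon$, the map $z\mapsto z_0+z-G_\varepsilon(z)$ takes $\Sigma$ into itself, and Brouwer's theorem yields a point $z$ with $G_\varepsilon(z)=z_0$. For this $z$ we have $e_\varepsilon\in B_1$ and $e^1_\varepsilon\le m-\varepsilon r$ on $Q$. By (6.0.1), $a_\varepsilon$ gains on the finite set $U$ as well, which contradicts (6.0.2). ∎

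## 8. PROOF OF THEOREM 3.1

*Proof of* (3.1.1). By (2.3.3), (5.0.1) and Lemma 5.1, the admissible points form a nonempty compact subset of $\mathcal A$, on which the cost is continuous. Let $a=(u,\tilde\xi)$ minimize the cost, put $x=x_a$, and choose $\sigma(t)$ with $\hat\sigma(t)=u(t)$ for every $t$. This control is minimizing by (5.0.1). The measurability statements follow from Lemma 4.1.

*Proof of* (3.1.2). By Lemma 4.2, there are step functions $\rho_s$ such that $a_s=(\Phi\circ\rho_s,\tilde\xi)\to a$. By Lemma 5.1 and compactness, $x_s=x_{a_s}\to x$ uniformly on $T\times P$. After finitely many terms are discarded, $x_s$ stays in $W$, where its equation is the required one. The function $g(x,t,p,\rho_s(t))$ is measurable in $t$ by (2.3.1).

*Proof of* (3.1.3.2). The functions $\bar\xi$ and $H$ are continuous by Section 5, and $F=f$ near $D$. Let $T^*$ be the set of Lebesgue points of $u$ in $T'\cap(t_0,t_1)$, that is, of those $t$ for which

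$$\frac1h\int_t^{t+h}\|u(\tau)-u(t)\|\,d\tau\to0\qquad(h\to0).$$

This set has full measure. Let $q$ be bounded and continuous on $T'\times K$, and let $t\in T^*$. For each $\varepsilon>0$ there is a constant $M$ with

$$|q(\tau,w)-q(t,u(t))|\le\varepsilon+M\big(|\tau-t|+\|w-u(t)\|\big)\qquad\text{on }T'\times K.$$

Therefore

$$\frac1h\int_t^{t+h}q(\tau,u(\tau))\,d\tau\to q(t,u(t))\qquad(h\to0).\tag{8.0.1}$$

Applying this, for each $p$, to the integral equations for $x$ and $H$ proves (3.1.3.2).

*Construction of the multipliers.* By the Riesz and Radon–Nikodym theorems, the functional of Lemma 6.1 has the form

$$\Lambda(\alpha,\beta)=\int_Q(\psi^0\alpha+\nu\cdot\beta)\,d\omega,$$

where $\omega\ne0$ is a finite nonnegative regular measure and $(\psi^0,\nu)$ is a Borel function of unit length. Define $\psi$ by

$$H(t_1,p)\psi(p)=\psi^0(p)\delta_1+\nu(p).\tag{8.0.2}$$

The sum $\sum_{j=0}^n|\psi^j|$ is bounded above and bounded away from zero. Divide $\psi^0$, $\nu$ and $\psi$ by it, and multiply $\omega$ by it. This preserves $\Lambda$ and (8.0.2), and makes the sum equal to $1$. Finally, extend $\omega$, $\psi^0$ and $\psi$ by zero on $U$.

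*Proof of* (3.1.3.1) *and of the second condition in* (3.1.3.4). Let $(\alpha,\eta)\in\Gamma$, and let $\theta:Q\to[0,1]$ be continuous. Then $(\theta\alpha,\ \bar\xi+\theta(\eta-\bar\xi))\in\Gamma$, and (6.1.1) with $y=0$ gives

$$\int_Q\theta\,\big[\psi^0\alpha+\nu\cdot A(\eta-\bar\xi)\big]\,d\omega\le0 .$$

Since $\theta$ is arbitrary, the bracket is nonpositive $\omega$-a.e. We make three choices of $(\alpha,\eta)$.

- The choice $(-1,\bar\xi)$ gives $\psi^0\ge0$ a.e. After a change on a null set, this holds everywhere.
- The choice $(\gamma,\bar\xi)$ then gives $\psi^0=0$ a.e. in $Z=\{\gamma>0\}$. The remaining parts of (3.1.3.1) hold by construction.
- The choices $(0,\xi)$, with $\xi$ in a countable dense subset of $C_1$, show that outside a single null set $\nu\cdot A(\xi-\bar\xi)\le0$ for all $\xi\in C_1$. By (8.0.2), this is the second condition in (3.1.3.4).

*Proof of* (3.1.3.3) *and of the first condition in* (3.1.3.4). The function

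$$\mathcal H(t,w)=\int_PH(t,p)\psi(p)\cdot f(x(t,p),t,p,w)\,d\omega$$

is bounded and continuous on $T'\times K$. Take $(\alpha,\eta)=(0,\bar\xi)$ in (6.1.1). By (8.0.2), (5.1.1) and Fubini's theorem, every $(v,\xi)\in\mathcal A$ satisfies

$$0\le\Lambda(y^1,y)=\Big(\int_P\psi\,d\omega\Big)\cdot c_0'(\tilde\xi)(\xi-\tilde\xi)+\int_T\big[\mathcal H(\tau,v(\tau))-\mathcal H(\tau,u(\tau))\big]\,d\tau .$$

With $v=u$, this is the first condition in (3.1.3.4).

Now fix $t\in T^*$ and $w\in K$. Take $\xi=\tilde\xi$, and let $v=w$ on $[t,t+h]$ and $v=u$ elsewhere. Dividing by $h$ and using (8.0.1), we obtain $\mathcal H(t,w)\ge\mathcal H(t,u(t))$. This is (3.1.3.3), and the theorem is proved. ∎
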